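# A Sharp Čencov Characterization of Conditional Information Geometry on Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the covariant tensors of every order that are invariant under congruent embeddings of Bayesian networks over a given directed acyclic graph. The classification assumes only measurability and uses only a bounded number of states at each node, with bounds that we show to be optimal. Among metrics dominated by the Fisher metric, four states per node force a weighted sum of the conditional Fisher metrics. For two variables we deduce that Lebanon's characterization already follows from matrices of size at most $4\times4$, and that neither 4 can be replaced by 3. We also extend the characterization to arbitrary standard Borel sample spaces.

## 1 Introduction

Invariance is the usual justification for the Fisher metric. Čencov (1982) showed that, up to scale, no other family of metrics on finite simplexes is preserved by congruent embeddings, and Campbell (1986) treated non-normalized measures. Lebanon (2004) gave a conditional version. He proved that smooth metrics on all the cones $\mathbb R_+^{k\times m}$, $k\ge1$, $m\ge2$, are preserved by a class of row and column splittings exactly when

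$$g_M(\partial_{ab},\partial_{cd})=A(|M|)+\delta_{ac}\Big(\frac{|M|}{|M_a|}B(|M|)+\delta_{bd}\frac{|M|}{M_{ab}}C(|M|)\Big),\tag{1}$$

where $|M|$ is the total mass and $|M_a|$ the mass of row $a$.

Montúfar, Rauh and Ay (2014) determined when (1) is positive definite. They also noticed that Lebanon's maps need not preserve stochastic matrices, and proved characterizations for other maps that do. In the unconditional setting, Ay et al. (2015), Bauer, Bruveris and Michor (2016) and Lê (2017) treated infinite sample spaces, and Schwachhöfer et al. (2017) classified tensors of all orders. These results use arbitrarily large sample spaces, and the conditional ones concern metrics for two finite variables.

The present paper strengthens Lebanon's theorem in three ways.

1. **Finitely many manifolds suffice.** If measurable invariant metrics are given only for $k\le N_X$ and $2\le m\le N_Y$, then (1) is forced exactly when $N_Y\ge4$ and $N_X\notin\{2,3\}$. For $N_X=1$ this sharpens the theorems of Čencov and Campbell themselves.
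2. **The graph and the order of the tensor are arbitrary.** We find a basis of the invariant tensors on Bayesian networks, together with the optimal number of states at each node. For the graph $X\to Y$ our axiom is strictly weaker than Lebanon's.
3. **Sample spaces may be infinite.** Lebanon left this case aside. We settle it for standard Borel spaces, with no positivity assumption and no regularity assumption on the dependence on the model.

The classical proofs refine a rational model until it is uniform, which cannot be done with boundedly many states. We use a Cauchy equation instead, and remove the nodes of the graph one at a time. The resulting basis is indexed by inflations of the graph, a notion that Wolfe, Spekkens and Fritz (2019) introduced for causal inference. For a single node these reduce to the set partitions used by Schwachhöfer et al. (2017).

Sections 2 and 3 describe inflations and the manifolds of networks, and Section 4 the embeddings. Section 5 proves the characterization and its sharpness. Section 6 treats infinite sample spaces and is followed by a short discussion.

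## 2 Relevant Concepts from Graphical Models

Let $G$ be a finite directed acyclic graph with node set $V$. We write $\mathrm{pa}(v)$ for the parents of $v$, put $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$, and write $\mathrm{an}(v)$ for the ancestors of $v$. Every node counts as its own ancestor. A sink is a node without children. Let $n(v,u)$ be the number of directed paths from $v$ to $u$, with $n(v,v)=1$.

A *set of marks* is a finite set $I$ with a type map $\tau:I\to V$.

**Definition 1.** *An $I$-marked inflation of $G$ is a finite directed acyclic graph $H$ with a type map $\tau:H\to V$ and a type-preserving map $\iota:I\to H$, such that*

- *$\tau$ maps the parents of each node $h$ bijectively onto $\mathrm{pa}(\tau(h))$;*
- *every node is an ancestor of a node in $\iota(I)$.*

*A subset $I'\subset I$ is injectable if $\tau$ is injective on the set of ancestors of $\iota(I')$.*

The first requirement is the local form of the inflation condition of Wolfe et al. (2019), from whom we also take the term injectable. The map $\iota$ need not be injective. We identify isomorphic marked inflations, and call the nodes of type $v$ copies of $v$. There are at most

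$$D_v(I)=\sum_{i\in I}n(v,\tau(i))$$

copies of $v$, so there are finitely many $I$-marked inflations.

The number $D_v(\mathrm{fa}(w))$ equals $1$ for $w=v$ and $2n(v,w)$ otherwise. Its maximum over $w$ is

$$\lambda_v=\begin{cases}1&\text{if $v$ is a sink,}\\ 2\max_{w\ne v}n(v,w)&\text{otherwise.}\end{cases}$$

## 3 Normalized and Non-Normalized Network Manifolds

Give node $v$ the state space $\mathcal X_v=[m_v]=\{1,\dots,m_v\}$, where $m_v\ge1$. The manifold $\mathcal M_m$ consists of the measures

$$M=tP,\qquad P(x)=\prod_{v\in V}p_v(x_v\mid x_{\mathrm{pa}(v)}),\tag{2}$$

where $t=|M|>0$ and the $p_v$ are strictly positive stochastic kernels. The pair $(t,p)$ gives global coordinates, and the normalized networks are those with $t=1$. For the graph $X\to Y$ the manifold is the whole cone of positive matrices.

We represent a tangent vector $u$ by its score $\varphi=u/M$. Differentiating (2) gives

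$$T_M\mathcal M_m=S_0\oplus\bigoplus_{v\in V}S_v,\qquad \varphi=\varphi_0+\sum_v\varphi_v.\tag{3}$$

Here $S_0$ is the space of constants, and $S_v$ consists of the functions of $X_{\mathrm{fa}(v)}$ with conditional mean zero given $X_{\mathrm{pa}(v)}$. Along a topological order of $G$, the $\varphi_v$ are the martingale differences of $\varphi$. Hence each component has $L^q(P)$ norm at most $2\|\varphi\|_q$, and (3) is orthogonal for the Fisher metric $t\,\mathbb E[\varphi\psi]$. This block structure is well known; see Ay (2020).

For a function $f$ of $x_{\mathrm{fa}(v)}$ let $\mathsf Ef=\mathbb E[f\mid X_{\mathrm{pa}(v)}]$ and $\mathsf Cf=f-\mathsf Ef\in S_v$. For the index $0$ we put $\mathrm{fa}(0)=\emptyset$ and let $\mathsf C$ be the identity.

The kernels $p$ also define random variables $(\xi_h)_{h\in H}$ on any inflation, by drawing $\xi_h$ from $p_{\tau(h)}$ given the values at its parents. We write $\mu^H_p$ for the law of $(\xi_{\iota(i)})_{i\in I}$ on $\mathcal X^I=\prod_i\mathcal X_{\tau(i)}$.

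Let $d\ge1$. A word $\mathbf w\in(V\cup\{0\})^d$ defines a set of marks $I(\mathbf w)$, the union of the $d$ *slots* $I_j=\{j\}\times\mathrm{fa}(w_j)$. An $I(\mathbf w)$-marked inflation $H$ then defines a $d$-tensor

$$\Theta^{\mathbf w,H}_M(\varphi^1,\dots,\varphi^d)=\mu^H_p\big(\varphi^1_{w_1}\otimes\dots\otimes\varphi^d_{w_d}\big).\tag{4}$$

Call slot $j$ *loose* if $w_j\ne0$ and the node $\iota(j,w_j)$ has no children, carries no other mark, and has the parents $\iota(j,u)$, $u\in\mathrm{pa}(w_j)$. If a slot is loose, then (4) vanishes, as one sees by summing over that node first.

**Definition 2.** *A diagram of order $d$ is a pair $(\mathbf w,H)$ with no loose slot. It is injectable if all its slots are injectable.*

For example, $X\to Y$ has twenty diagrams of order 2. The words $00$, $0Y$, $Y0$ and $XX$ have one each, $XY$ and $YX$ have two each, and $YY$ has twelve. They form fifteen orbits under exchange of the slots. One that is not injectable gives $\sum_{x,y}P(x)P(y)\varphi_Y(x,y)\psi_Y(x,y)$.

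## 4 Congruent Embeddings by Markov Morphisms of Networks

Our embeddings split the states of each node, with weights that may depend on the parents.

**Definition 3.** *Let $\kappa_v:[m'_v]\to[m_v]$ be surjections, and let $Q_v(y'\mid z')>0$ sum to one over $y'\in\kappa_v^{-1}(y)$, for every $y$ and every configuration $z'$ of the parents. The associated congruent embedding $f:\mathcal M_m\to\mathcal M_{m'}$ is*

$$f(M)(x')=M(\kappa x')\prod_vQ_v(x'_v\mid x'_{\mathrm{pa}(v)}).$$

The network $M'=f(M)$ has the same mass as $M$, and its kernels satisfy

$$\sum_{y'\in\kappa_v^{-1}(y)}p'_v(y'\mid z')=p_v(y\mid\kappa z').\tag{5}$$

Conversely, any pair of networks of equal mass that satisfies (5) arises in this way. We then say that $M'$ *refines* $M$. The push-forward of a score is $\varphi\circ\kappa$, and (5) gives $\mathsf C(f\circ\kappa)=(\mathsf Cf)\circ\kappa$.

Fix bounds $N_v\in\mathbb N\cup\{\infty\}$. A *family* $T$ assigns a covariant $d$-tensor to each $\mathcal M_m$ with $m_v\le N_v$ for all $v$.

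**Definition 4.** *A family $T$ is*

- *invariant if $T_{M'}(\varphi^1\circ\kappa,\dots,\varphi^d\circ\kappa)=T_M(\varphi^1,\dots,\varphi^d)$ whenever $M'$ refines $M$;*
- *measurable if its coordinates are Borel functions of $p$ for each fixed $t$;*
- *dominated if $|T_M(\varphi^1,\dots,\varphi^d)|\le L_{m,t}\prod_j\|\varphi^j\|_q$ for some $q\in[1,\infty)$ and constants $L_{m,t}$.*

In particular, a metric that is bounded by a multiple of the Fisher metric is dominated.

For comparison, Lebanon's maps are $f(M)_{ij}=\sum_{a,b}R_{ai}Q^{(a)}_{bj}M_{ab}$, where $R$ and the $Q^{(a)}$ are stochastic matrices with exactly one nonzero entry in each column. For $X\to Y$, an embedding of Definition 3 is a composite of two such maps, one splitting the rows and one splitting the columns. Lebanon's class also contains the maps that permute each row separately, which ours does not.

The proofs use the following auxiliary object. An *$I$-field* assigns to every $p$ with sizes $m\le N$ a signed measure $\mu_p$ on $\mathcal X^I$, Borel in $p$, such that $\kappa_*\mu_{p'}=\mu_p$ whenever (5) holds. Every $\mu^H$ is an $I$-field: applying (5) along a topological order of $H$ shows that $(\kappa\xi'_h)_h$ has the law of $(\xi_h)_h$.

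## 5 A Čencov Characterization of Tensors on Network Manifolds

### 5.1 Three Useful Propositions

We begin with a single kernel. For $y\in[m]^J$ and a nonempty $B\subset J$, put $a[y_B\mid z]=a(b\mid z)$ if $y$ is constantly $b$ on $B$, and $a[y_B\mid z]=0$ if $y$ is not constant on $B$.

**Proposition 1.** *Let $Z\neq\emptyset$ and $J$ be finite sets, $n=|J|$ and $N\ge n+2$. Suppose that each positive kernel $a$ from $Z$ to $[m]$, $m\le N$, is assigned a signed measure $\nu_a$ on $[m]^J$, Borel in $a$, with $\kappa_*\nu_a=\nu_{\kappa_*a}$ for all surjections $\kappa$. Then there are unique numbers $c^\pi(z)$ such that*

$$\nu_a(y)=\sum_\pi\sum_{z\in Z^\pi}c^\pi(z)\prod_{B\in\pi}a[y_B\mid z_B],\tag{6}$$

*where $\pi$ ranges over the partitions of $J$.*

*Proof.* Every expression (6) satisfies the hypothesis.

Suppose that $y$ omits at least one state, and let $\sigma$ be its partition into level sets. For $B\in\sigma$ let $a_B=a[y_B\mid\cdot]\in\mathbb R^Z$. Merging the omitted states and relabeling shows that

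$$\nu_a(y)=h_\sigma\big((a_B)_{B\in\sigma}\big).$$

Here $h_\sigma$ is a Borel function on the set of positive vectors $a_B$ with $\sum_Ba_B<1$ in each coordinate.

Suppose that some $h_\sigma$ is nonzero, and choose such a $\sigma$ with as many blocks as possible. Split the state occupied by a block $B$ into two states with vectors $a'$ and $a''$. This needs $|\sigma|+2\le N$ states in all. The preimages of $y$ correspond to the ways of distributing $B$ between the two new states. Two of them have partition $\sigma$, and the others have more blocks and contribute zero. Thus

$$h_\sigma(\dots,a'+a'',\dots)=h_\sigma(\dots,a',\dots)+h_\sigma(\dots,a'',\dots).$$

An additive function on a box $\prod_z(0,b_z)$ extends additively to $\mathbb R^Z$, first by integer multiples and then by differences. A Borel additive function on $\mathbb R^Z$ is linear (Kuczma, 2009). So $h_\sigma$ is linear in each argument. It is therefore a multilinear form on a product of small boxes, and by homogeneity in each argument it equals this form on its whole domain:

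$$h_\sigma=\sum_{z\in Z^\sigma}c^\sigma(z)\prod_Ba_B(z_B).$$

Subtract the corresponding term of (6) from $\nu$. This removes $h_\sigma$, and the only other functions it changes belong to coarser partitions. After finitely many steps all $h_\sigma$ vanish. The remainder is then zero for $m\ge n+1$, where every $y$ omits a state. It is also zero for $m\le n$, since such a kernel is the image of one with $n+1$ states. This proves (6).

For uniqueness, note that (6) is polynomial in $a$, so $\nu$ extends continuously to kernels with zero entries. Given $\pi$ and $z$, take $m=n+2$ and distinct states $b_B$ $(B\in\pi)$, $b_*$ and $b_\emptyset$. For $0<s<1/(n+1)$ define the *test kernel* $a^s$ by

$$a^s(b_B\mid z')=s\,\mathbf 1\{z'=z_B\},\tag{7}$$

with all remaining mass on $b_*$. In particular, $b_\emptyset$ has no mass. Let $y^\pi$ equal $b_B$ on each $B$. Only partitions $\pi'$ that refine $\pi$ contribute to $\nu_{a^s}(y^\pi)$, each by a multiple of $s^{|\pi'|}$. Hence $c^\pi(z)$ is the coefficient of $s^{|\pi|}$ in this polynomial. □

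By interpolation, $c^\pi(z)$ is a fixed linear combination of the values $\nu_{a^s}(y^\pi)$ at $n+1$ fixed values of $s$. We will use this several times.

Now let $v$ be a sink and $J$ the set of marks of type $v$. For a partition $\pi$ of $J$, define a set of marks for the graph $G-v$ by

$$I_\pi=(I\setminus J)\sqcup(\pi\times\mathrm{pa}(v)).$$

Write $\bar p$ for the collection of kernels other than $p_v$.

**Proposition 2.** *If $N_v\ge|J|+2$, the formula*

$$\mu_p(x,y)=\sum_\pi\sum_z c^\pi_{\bar p}(x,z)\prod_{B\in\pi}p_v[y_B\mid z_B],\qquad x\in\mathcal X^{I\setminus J},\ y\in\mathcal X^J,\tag{8}$$

*is a linear bijection between $I$-fields $\mu$ on $G$ and collections $(c^\pi)_\pi$ of $I_\pi$-fields on $G-v$.*

*Proof.* If the $c^\pi$ are fields, then (8) is a field by (5).

Conversely, fix $\bar p$ and $x$, and apply Proposition 1 to $a=p_v$. This gives (8) with unique coefficients. They are Borel in $\bar p$, because values at test kernels are limits of values at positive kernels.

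Let $\bar p'$ refine $\bar p$ through $\kappa$. Given any $p_v$, put $p'_v(y\mid z')=p_v(y\mid\kappa z')$ and $\kappa_v=\mathrm{id}$. Then $p'$ refines $p$, and $\mu_p=\kappa_*\mu_{p'}$ has the form (8) with coefficients $\kappa_*c^\pi_{\bar p'}$. Uniqueness gives $\kappa_*c^\pi_{\bar p'}=c^\pi_{\bar p}$. □

For $I'\subset I$, let $P(x_{I'})$ be the probability that $X_{\tau(i)}=x_i$ for all $i\in I'$. It is zero if two of these requirements conflict.

**Proposition 3.** *(a) If $N_v\ge D_v(I)+2$ for all $v$, the $\mu^H$ form a basis of the space of $I$-fields.*

*(b) Let $I=I_1\cup\dots\cup I_d$, where the $I_j$ may overlap and $\tau$ is injective on each. Let $N_v\ge d+2$ for all $v$. Suppose that an $I$-field satisfies*

$$|\mu_p(x)|\le L_m\,P(x_{I_j})^\alpha\qquad(j=1,\dots,d)\tag{9}$$

*for some $\alpha>0$ and constants $L_m$. Then it is a linear combination of fields $\mu^H$ for which every $I_j$ is injectable.*

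*Proof.* Both parts are proved by induction on $|V|$. For the empty graph a field is a constant. Otherwise choose a sink $v$.

*Part (a).* In an $I$-marked inflation $H$, the copies of $v$ have no children and are therefore marked. They thus define a partition $\pi$ of $J$. Deleting them and marking their parents gives an $I_\pi$-marked inflation $H'$ of $G-v$. The correspondence $H\leftrightarrow(\pi,H')$ is bijective. Under (8), $\mu^H$ corresponds to the collection whose only nonzero member is $c^\pi=\mu^{H'}$. For $u\ne v$ we have

$$D_u(I_\pi)=D_u(I\setminus J)+|\pi|\,n(u,v)\le D_u(I).$$

The claim follows from Proposition 2 and the induction hypothesis.

*Part (b).* Here $|J|\le d$, so Proposition 2 applies. If $I_j$ does not meet $J$, put $I'_j=I_j$. Otherwise its unique mark in $J$ lies in a block $B\in\pi$, and we put

$$I'_j=(I_j\setminus J)\cup(\{B\}\times\mathrm{pa}(v)).$$

The sets $I'_j$ cover $I_\pi$.

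By continuity in $p_v$, (9) holds at the test kernels (7). For such a kernel, $X_v=b_B$ implies $X_{\mathrm{pa}(v)}=z_B$ almost surely. The interpolation formula for the coefficients therefore gives

$$|c^\pi_{\bar p}(x,z)|\le L'_m\,P\big((x,z)_{I'_j}\big)^\alpha\qquad(j=1,\dots,d).$$

In particular, $c^\pi$ vanishes unless any two marks of the same type in the same $I'_j$ have equal values. Identify all such pairs of marks. Then $c^\pi$ becomes a field on the quotient set, and the images of the $I'_j$ satisfy the hypotheses of (b).

By induction, $c^\pi$ is a combination of fields $\mu^{H'}$ in which every $I'_j$ is injectable. Passing from $(\pi,H')$ to $H$ adds to the ancestors of the $j$th set at most one node, which has type $v$. So every $I_j$ is injectable in $H$. □

### 5.2 The Characterization Theorems

**Theorem 1.** *Let $N_v\ge d\lambda_v+2$ for all $v$. Every measurable invariant family of $d$-tensors has a unique expansion*

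$$T_M=\sum_{(\mathbf w,H)}c_{\mathbf w,H}(|M|)\,\Theta_M^{\mathbf w,H}\tag{10}$$

*over the diagrams of order $d$. If $T$ is smooth, so are the coefficients.*

*Proof.* Fix $t$. For each word $\mathbf w$, and functions $f_j$ of $x_{\mathrm{fa}(w_j)}$, define

$$\mu^{\mathbf w}_p(f_1\otimes\dots\otimes f_d)=T_M(\mathsf Cf_1,\dots,\mathsf Cf_d).\tag{11}$$

Centering commutes with $\kappa$, so this is an $I(\mathbf w)$-field. By multilinearity,

$$T_M(\varphi^1,\dots,\varphi^d)=\sum_{\mathbf w}\mu_p^{\mathbf w}(\varphi^1_{w_1}\otimes\dots\otimes\varphi^d_{w_d}).$$

Since $D_v(I(\mathbf w))\le d\lambda_v$, Proposition 3(a) expands each $\mu^{\mathbf w}$ in the $\mu^H$. Inflations with a loose slot contribute zero, which leaves (10).

For uniqueness, restricting the arguments to the summands of (3) separates the words. Suppose then that $\sum_Hc_H\Theta^{\mathbf w,H}=0$, where the sum is over diagrams with one word $\mathbf w$. Substitute $\mathsf Cf_j=f_j-\mathsf Ef_j$ in the slots with $w_j\neq0$, and expand.

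Replacing $f_j$ by $\mathsf Ef_j$ in $\mu^H$ amounts to a change of inflation. The mark $(j,w_j)$ moves to a new node with parents $\iota(j,u)$, $u\in\mathrm{pa}(w_j)$, and the nodes that are no longer ancestors of marked nodes are deleted. Doing this in one or more slots makes those slots loose. Hence $\sum_Hc_H\mu^H$ is a combination of fields of inflations that have a loose slot. The linear independence in Proposition 3(a) gives $c_H=0$.

By uniqueness, each coefficient in (10) is a fixed linear combination of finitely many values of $T$, taken at fixed kernels and scores. It is therefore smooth in $t$ if $T$ is. □

For dominated families the required number of states does not depend on the graph.

**Theorem 2.** *Let $N_v\ge d+2$ for all $v$. Every measurable, dominated, invariant family of $d$-tensors has an expansion (10) over the injectable diagrams. In particular, for $d=2$, four states per node imply*

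$$T_M(\varphi,\psi)=c_0(|M|)\,\varphi_0\psi_0+\sum_{v\in V}c_v(|M|)\,\mathbb E[\varphi_v\psi_v].\tag{12}$$

*This form is positive definite exactly when all the coefficients are positive.*

*Proof.* Apply (11) to indicator functions. The centered indicator of $x_{I_j}$ has $L^q$ norm at most $2P(x_{I_j})^{1/q}\le2$. So (9) holds with $\alpha=1/q$, and Proposition 3(b) gives the expansion.

Now consider an injectable diagram of order 2. If $H$ is empty, its tensor is $\varphi_0\psi_0$. Otherwise put $h_j=\iota(j,w_j)$ for $w_j\ne0$. By injectability, the parents of $h_j$ are the other marked nodes of its slot. Hence any childless node of $H$ is one of the $h_j$, say $h_1$.

Slot 1 is not loose, so $h_1$ also carries a mark of slot 2. Being childless, it is not a parent of $h_2$, so it equals $h_2$. Thus $w_1=w_2=v$ for some $v$, the inflation is a single copy of $\mathrm{an}(v)$, and its tensor is $\mathbb E[\varphi_v\psi_v]$. The last assertion follows from (3). □

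The converse holds without any restriction on the sizes.

**Theorem 3.** *Every family (10) is measurable and invariant. If only injectable diagrams occur, it is dominated, with $q=d$.*

*Proof.* Each $\mu^H$ is a field, and push-forward preserves (3). This gives the first statement. In an injectable diagram, slot $j$ has the law of $X_{\mathrm{fa}(w_j)}$. Hölder's inequality then bounds (4) by $\prod_j\|\varphi^j_{w_j}\|_d\le2^d\prod_j\|\varphi^j\|_d$. □

For $X\to Y$, the example in Section 3 shows that Definition 3 leaves fifteen free functions of the mass in a symmetric 2-tensor, and Theorem 1 needs sizes up to $6\times4$. Domination reduces the fifteen functions to three.

### 5.3 Optimality of the Bounds

**Theorem 4.** *For every $G$, $d$ and $v$, Theorem 1 becomes false if the bound at $v$ is lowered to $N_v=d\lambda_v+1$, and Theorem 2 becomes false if it is lowered to $N_v=d+1$. For $d=2$ there are counterexamples consisting of real-analytic Riemannian metrics.*

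*Proof. Part I: metrics with $N_v\in\{2,3\}$.* Let $h(s)=s^2(1-s)^2$. For a distribution $a$ on at most three states, define the quadratic form

$$\gamma_a(f)=\frac12\sum_{y<y'}\big[h(a_y)+h(a_{y'})-h(a_y+a_{y'})\big](f_y-f_{y'})^2 .$$

It is invariant under relabeling and vanishes on constants. Since $h(s)=h(1-s)$ and $h(1)=0$, it equals $h(a_1)(f_1-f_2)^2$ both for two states and for three states with $f_2=f_3$. So it is preserved by all congruent embeddings with at most three states.

The bracket is a polynomial divisible by $a_ya_{y'}$. Hence $|\gamma_a(f)|\le L\operatorname{Var}_af$ for an absolute constant $L$. For $0<\varepsilon<1/L$,

$$g_M(\varphi,\varphi)=\mathbb E[\varphi^2]+\varepsilon\,\mathbb E\Big[\gamma_{p_v(\cdot\mid X_{\mathrm{pa}(v)})}\big(\varphi_v(\cdot,X_{\mathrm{pa}(v)})\big)\Big]\tag{13}$$

is a dominated invariant family of real-analytic metrics.

If $p_v=(s,1-s)$ for all parent values and $\varphi\in S_v$, then (13) equals $(1+\varepsilon s(1-s))\mathbb E[\varphi^2]$. This is incompatible with (12). If $v$ is a sink, it is also incompatible with (10): when all other nodes have one state, each diagram restricts on $S_v$ to $\mathbb E[\varphi\psi]$ or to zero.

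*Part II: Theorem 2 in every order.* For $\ell\ge1$ and a distribution $r$ on $D+1$ states, define a signed measure on $D$-tuples of states by

$$\omega_{r,\ell}(f_1\otimes\dots\otimes f_D)=\det(f_1,\dots,f_D,\mathbf 1)\prod_{y<y'}(r_y-r_{y'})\prod_yr_y^\ell .$$

Put $\omega_{r,\ell}=0$ on fewer states. Relabeling changes the first two factors by the same sign, and the determinant vanishes if all the $f_i$ factor through a common non-injective map. So $\kappa_*\omega_{r,\ell}=\omega_{\kappa_*r,\ell}$. Moreover $|\omega_{r,\ell}|\le r^{\otimes D}$, and the maps $r\mapsto\omega_{r,\ell}$, $\ell\geq1$, are linearly independent.

Take $D=d$ and $r=p_v(\cdot\mid X_{\mathrm{pa}(v)})$. The tensors $\mathbb E[\omega_{r,\ell}(\varphi^1_v\otimes\dots\otimes\varphi^d_v)]$ are invariant for $N_v=d+1$, and dominated by Hölder's inequality. They are linearly independent at $t=1$, whereas there are only finitely many diagrams.

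*Part III: Theorem 1 in every order.* Choose $w$ with $D_v(\mathrm{fa}(w))=\lambda_v$, and put $I=I(w,\dots,w)$ and $D=d\lambda_v$. Let $F$ be the following $I$-marked inflation. Its nodes are the pairs consisting of a mark $i$ and a directed path ending at $\tau(i)$. The type of a node is the start of its path, and its parents are obtained by extending the path backwards by one edge. The mark $i$ sits at the trivial path.

Thus $F$ has one tree for each mark. Its $D$ copies of $v$ are independent and have a common law $r$. Their proper ancestors are unmarked and affect the marks only through these copies.

Replace the joint law $r^{\otimes D}$ of the copies by $\omega_{r,\ell}$. Under a refinement, $r$ is pushed forward by $\kappa_v$, and hence so is $\omega_{r,\ell}$. Applying (5) at the remaining nodes shows that we obtain an $I$-field $\mu^\ell$ for $N_v=D+1$. Let

$$\Xi^\ell(\varphi^1,\dots,\varphi^d)=\mu^\ell(\varphi^1_w\otimes\dots\otimes\varphi^d_w).$$

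Replacing an argument $f_j$ of $\mu^\ell$ by $\mathsf Ef_j$ sums out the tree of the mark $(j,w)$. That tree contains a copy of $v$, so the determinant acquires a second column $\mathbf 1$ and the result is zero. Hence

$$\Xi^\ell(\mathsf Cf_1,\dots,\mathsf Cf_d)=\mu^\ell(f_1\otimes\dots\otimes f_d).$$

To see that the $\mu^\ell$ are linearly independent, remove the proper descendants of $v$ one sink at a time by Proposition 2. This is allowed because the bounds at those nodes are unchanged. At each step, the coefficient of the partition into singletons is the same construction on the smaller graph. At the end it is the product of $\omega_{r,\ell}$ with a probability measure, and $r$ can be any positive distribution. So the $\mu^\ell$, and with them the $\Xi^\ell$, are linearly independent. Some $\Xi^\ell$ therefore has no expansion (10).

Finally let $d=2$. Sinks were treated in Part I, so assume that $v$ is not a sink. Exchanging the slots permutes the copies of $v$ by $\lambda_v$ transpositions. This number is even, so $\Xi^\ell$ is symmetric. Let $\Theta^*$ be the diagram that evaluates both $\varphi_w$ and $\psi_w$ on the first slot of $F$. The bound $|\omega_{r,\ell}|\le r^{\otimes D}$ and the Cauchy–Schwarz inequality give $|\Xi^\ell(\varphi,\varphi)|\le\Theta^*(\varphi,\varphi)$. Hence $\mathbb E[\varphi\psi]+\Theta^*+\Xi^\ell$ is the required family of metrics. □

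### 5.4 Conditional Models in Two Variables

Under Lebanon's axiom no domination assumption is needed. The permutations of single rows take its place.

**Theorem 5.** *Let $N_X\ge1$ and $N_Y\ge2$. Consider measurable families of $d$-tensors on the cones $\mathbb R_+^{k\times m}$, $k\le N_X$, $2\le m\le N_Y$, that are preserved by all of Lebanon's maps between these cones.*

*(a) If $N_Y\ge d+2$, and $N_X=1$ or $N_X\ge d+2$, every such family has an expansion (10) over the injectable diagrams of $X\to Y$.*

*(b) Every such family of Riemannian metrics has the form (1) if and only if $N_Y\ge4$ and $N_X\notin\{2,3\}$. In all other cases there is a real-analytic counterexample.*

*Proof.* (a) We first extend the family to $m=1$. A vector $a\in(0,1)^k$ defines a splitting of the single column with weights $(a,1-a)$. If $c<a$ in each coordinate, the splitting $(c,a-c,1-a)$ factors through the splittings of both $a$ and $c$, so these two give the same pull-back. Any two vectors have a common smaller one, so the pull-back does not depend on $a$. We take it as the tensor for $m=1$.

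Every nontrivial splitting of a single column factors through a binary one, and row splittings commute with the splitting $(\frac12,\frac12)$. So the extended family is invariant in the sense of Definition 4.

Form the fields (11), and expand them by (8) at the sink $Y$. Permuting the entries of one row preserves (3) and commutes with $\mathsf C$. Hence $\mu^{\mathbf w}$ is unchanged when we apply a permutation both to row $e$ of $p_Y$ and to the values of those marks $(j,Y)$ with $x_{(j,X)}=e$. By continuity this also holds at the test kernels (7).

Suppose that $(j,Y)\in B$ and that $e=x_{(j,X)}$ differs from $z_B$. In row $e$ of $a^s$, both $b_B$ and $b_\emptyset$ have probability zero. Exchanging them fixes $a^s$ and moves the mark $(j,Y)$ to $b_\emptyset$. There every term of (8) vanishes, since $b_\emptyset$ has probability zero in all rows. Thus the field vanishes at $(x,y^\pi)$ for every $s$, and

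$$c^\pi(x,z)=0\quad\text{unless } z_B=x_{(j,X)}\text{ for all }B\in\pi\text{ and }(j,Y)\in B.\tag{14}$$

After the identifications in (14), $c^\pi$ is a field with at most $d$ marks on the one-node graph $X$. It is a combination of inflations, by Proposition 3(a) if $N_X\ge d+2$ and trivially if $N_X=1$. Attach the copies of $Y$ again. By (14), the parent of $\iota(j,Y)$ is $\iota(j,X)$, so every slot is injectable.

(b) Under the stated conditions, part (a) and the list of injectable diagrams in the proof of Theorem 2 give (12). Substituting $u=\varphi M$ in (1) gives (12) with

$$c_0=t^2(A+B+C),\qquad c_X=t^2(B+C),\qquad c_Y=t^2C,$$

and these equations can be solved for $A,B,C$.

In the remaining cases, $N_v\in\{2,3\}$ for $v=X$ or $v=Y$, and we use (13). Each of Lebanon's maps acts by a congruent embedding on the marginal of $X$, and on the conditional distribution in each row. Therefore it preserves (13). □

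### 5.5 Normalized Conditional Models

The characterization also applies to metrics that are given only on normalized models. Lebanon's maps preserve stochastic matrices when the number of rows is unchanged, and these maps turn out to be sufficient.

**Corollary 1.** *(a) Theorems 1 and 2 hold for families on normalized networks, with constant coefficients and words that do not contain $0$.*

*(b) Fix $k$. Suppose that measurable metrics on the positive $k\times m$ stochastic matrices, $m=2,3,4$, are preserved by Lebanon's maps between these three manifolds. Then they equal $c\sum_{a,b}u_{ab}u'_{ab}/M_{ab}$ on tangent vectors $u,u'$, for a single constant $c>0$.*

*Proof.* For (a), extend the family by evaluating it at $M/|M|$ on the scores $\varphi^j-\varphi^j_0$. This is the device used in Remark 4 of Montúfar et al. (2014).

For (b), use the zero form for $m=1$, and apply Proposition 1 to (11) with the word $YY$, for each pair of row indices. The proof of (14) applies unchanged. The partition into singletons then contributes products of conditional means of scores, which vanish. The other partition contributes $\sum_ac(a)\,\mathbb E[\varphi\psi\mid X=a]$. Permuting the rows shows that $c(a)$ is constant. □

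## 6 A Characterization on Infinite Sample Spaces

Now let the $\mathcal X_v$ be arbitrary standard Borel spaces. A network is a measure $M=tP$, $t>0$, where $P$ is generated by arbitrary probability kernels along $G$. Fix $q$ with $d\le q<\infty$, and define the tangent space by (3) with $S_v\subset L^q(P)$.

We say that $M'$ refines $M$ through measurable maps $\kappa_v$ if the masses agree and (5) holds almost surely. This means that the conditional law of $\kappa_v(X'_v)$ given $X'_{\mathrm{pa}(v)}$ is $p_v(\cdot\mid\kappa X'_{\mathrm{pa}(v)})$. Then $\kappa_*P'=P$, and $\varphi\mapsto\varphi\circ\kappa$ is an $L^q$ isometry that preserves (3).

**Theorem 6.** *Assign to every such network a bounded $d$-linear form $T_M$ on its tangent space, with no assumption on its dependence on $M$. The assignment is invariant under refinements if and only if it has an expansion (10) over the injectable diagrams. For $d=2$ this expansion is (12).*

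Like Schwachhöfer et al. (2017), we approximate by step functions. The additional difficulty is that discretizing each variable usually violates (5). We avoid this by first passing to a network in which each node records all the randomness of its ancestors.

*Proof.* In an injectable diagram, the parents of every node have their true joint law. So (4) does not depend on the versions of the kernels, and (5) is needed only almost surely. With this remark, the proof of Theorem 3 shows that these tensors are bounded and invariant. For the other direction, fix $t$.

*Part I: a common refinement.* Let $U_v$, $v\in V$, be independent and uniform on $[0,1]$. Let $M^*$ be the network of mass $t$ with variables $X^*_v=(U_u)_{u\in\mathrm{an}(v)}$.

Every kernel into a standard Borel space can be represented as the law of $F_v(z,U_v)$, with $F_v$ measurable (Kallenberg, 2002, Lemma 3.22). Given $M$, define $X_v=F_v(X_{\mathrm{pa}(v)},U_v)$ recursively. Then $X_v$ is a function of $X^*_v$, and these functions show that $M^*$ refines $M$. In particular $\|T_M\|\le\|T_{M^*}\|$, so $T$ is dominated.

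On a finite positive network, choose the $F_v$ to be quantile functions. If $p^n\to p$, induction along $G$ shows that almost surely the resulting variables $X^n$ equal $X$ for all large $n$. So the centered indicator functions, lifted to $M^*$, converge in $L^q$. Since $T_{M^*}$ is bounded, $T$ is continuous in $p$ on each $\mathcal M_m$.

Theorem 2 with all $N_v=\infty$ now gives one combination of injectable diagrams that agrees with $T$ on every finite positive network. Subtract it from $T$. It remains to prove that the difference vanishes at $M^*$, since $M^*$ refines every network of mass $t$.

*Part II: approximation by finite positive networks.* Fix $n\geq2$, and define finite sets recursively by

$$\Lambda_v=[n]\times\prod_{u\in\mathrm{pa}(v)}\Lambda_u.$$

Define $Z_v\in\Lambda_v$ as follows. If $U_v>1/n$, put $Z_v=(\lceil nU_v\rceil,Z_{\mathrm{pa}(v)})$. Otherwise let $U_v$ select an element of $\Lambda_v$ by a division of $[0,1/n]$ into $|\Lambda_v|$ equal intervals.

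The variable $Z_v$ is a function of $X^*_v$. Its conditional law given $X^*_{\mathrm{pa}(v)}$ is strictly positive and depends only on $Z_{\mathrm{pa}(v)}$. So the $Z_v$ form a finite positive network that is refined by $M^*$.

Outside an event of probability at most $|V|/n$, every $U_u$ with $u\in\mathrm{an}(v)$ can be read from $Z_v$ to within $1/n$. Hence every continuous function $f$ of $X_v^*$ is the $L^q$ limit of uniformly bounded functions $f_n(Z_v)$. Centering commutes with refinement and is bounded on $L^q$, so $\mathsf Cf_n\to\mathsf Cf$. The functions $\mathsf Cf$ are dense in the space $S_v$ of $M^*$.

The difference is a bounded form, and for every $n$ it vanishes on the scores lifted from the network $(Z_v)$. It is therefore zero. □

For $X\to Y$, every nonzero finite measure on $\mathcal X\times\mathcal Y$ is a network. Theorem 6 with $d=q=2$ says that the invariant bounded bilinear forms are exactly

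$$|M|^2\Big(A\,\mathbb E\varphi\,\mathbb E\psi+B\,\mathbb E\big[\mathbb E(\varphi\mid X)\,\mathbb E(\psi\mid X)\big]+C\,\mathbb E[\varphi\psi]\Big),$$

where $A,B,C$ are functions of $|M|$. This is (1) on general sample spaces. It covers, for example, a binary response with continuous explanatory variables.

## 7 Discussion

We have characterized the invariant tensors of conditional information geometry on every directed acyclic graph, and found how many states the characterization needs. Lebanon's theorem is the case $N_X=N_Y=\infty$ of Theorem 5(b). For a single node, our results recover the theorems of Čencov and Campbell from at most four outcomes, and the classification of Schwachhöfer et al. (2017) on finite spaces from at most $d+2$ outcomes.

Formula (12) gives an axiomatic meaning to natural gradient descent with a separate learning rate for each conditional probability table. On normalized networks, these rates are the only freedom that invariance and domination leave.

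Our bounds are optimal for metrics, and for general tensors of each order. We have not determined the optimal bounds for totally symmetric tensors of order three or more, which may be smaller.
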